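# Linearly Constrained Pseudoconvex Programming with Logarithmic Dependence on the Number of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of gradients needed to minimize globally a continuously differentiable function that is pseudoconvex on a polytope, with no convexity assumption outside it. On the unit simplex of $\mathbb R^n$, the projected gradient method started at a vertex can need $n-1$ iterations to reach a fixed accuracy, whatever its stepsizes. We introduce a method that damps the reduced gradient and projects in a geometry built from Lewis weights. On a bounded set $\{x\ge0: Ax=b\}$ with $p$ equations, it finds an $\varepsilon$-optimal point in $O(p\log n\,(\Gamma/\varepsilon)^2\log(\Gamma/\varepsilon))$ iterations. Here $\Gamma$ is at most the Lipschitz constant times the diameter, in any norm. An iteration uses one gradient, no line search, and exact solutions of auxiliary problems that do not query the objective. For $\varepsilon\le\Gamma/20$ and $n/p\ge(\Gamma/\varepsilon)^{20}$, we show that the deterministic worst-case complexity of this class is $\Theta(p\log(n/p)(\Gamma/\varepsilon)^2)$. With two-sided bounds on the variables, a variant needs $O((p+1)\log n\,(GR/\varepsilon)^3)$ iterations, where $G$ and $R$ are the Euclidean Lipschitz constant and diameter. Both iteration bounds hold for quasiconvex objectives too, unless the method stops at a stationary point.

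**Keywords:** Quasiconvex programming, Pseudoconvex function, Projected gradient method, Oracle complexity, Lewis weights

**Mathematics Subject Classification:** 90C26; 90C30; 90C60.

## 1 Introduction

We consider the problem

$$\min\{f(x):x\in C\},\tag{P}$$

where $C\subset\mathbb R^n$ is a nonempty polytope. We write $x^*$ for a solution and $f^*$ for the optimal value. Our standing hypothesis is the following.

**Assumption 1.** *$f$ is continuously differentiable near $C$ and quasiconvex on $C$.*

Quasiconvexity is required only on $C$. This matters in applications, since the ratio of a convex function and an affine function is in general quasiconvex only where the denominator is positive.

The basic method for (P) is the projected gradient iteration

$$x^{k+1}=P_C(x^k-\lambda_k\nabla f(x^k)).\tag{1}$$

Adaptive choices of $\lambda_k$ were proposed in [10, 20]. Hoai, Hoang and Lara [9] gave a rule whose stepsizes eventually increase. When $\nabla f$ is Lipschitz, their iterates converge to a stationary point, which is optimal if $f$ is pseudoconvex. Their rates towards the optimum require convexity. It is therefore natural to ask how fast a pseudoconvex program can be solved globally, and whether longer steps can achieve that speed.

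Two kinds of global estimates are known.

- Normalized gradient methods need $O(\varepsilon^{-2})$ iterations in any dimension [16, 12, 8]. The analysis places a Euclidean ball around $x^*$ inside a convex sublevel set, so it needs quasiconvexity beyond $C$ when $x^*$ is a boundary point. For instance, the recent result [11, Theorem 2] assumes quasiconvexity at all points within distance $\operatorname{diam}C$ of $C$. Placing the ball inside $C$ costs the squared ratio of diameter to inradius. This is of order $n^2$ on a simplex, the feasible set of both test problems in [9].
- The center of gravity method [15] works on $C$ alone, but takes $O(\dim C\cdot\log(1/\varepsilon))$ iterations.

Thus both estimates grow at least linearly with the dimension under Assumption 1. We replace the dimension by the number of equations times $\log n$, for feasible sets in standard form.

**Assumption 2.** *$C=\{x\in\mathbb R^n_+:Ax=b\}$ is bounded and contains a positive vector, and $A\in\mathbb R^{p\times n}$ has rank $p$.*

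The last two conditions can be arranged by deleting null variables and redundant equations. The scale of the problem is measured by

$$\Gamma=\max_{x,y,z\in C}\langle\nabla f(x),y-z\rangle .$$

Our results for pseudoconvex objectives are as follows.

1. Stepsizes alone do not suffice. From a vertex of the simplex, iteration (1) can need $n-1$ steps even if the stepsizes are chosen with full knowledge of $f$ (Theorem 3.1).
2. Under Assumption 2, a modified method needs $O(p\log n\,(\Gamma/\varepsilon)^2\log(\Gamma/\varepsilon))$ iterations. On the simplex it needs $O(\log n\,(\Gamma/\varepsilon)^2)$. No Lipschitz gradient is required (Theorem 4.4).
3. Upper bounds on the variables need not be counted among the $p$ constraints, at the price of Euclidean constants and the power $\varepsilon^{-3}$ (Theorem 5.1).
4. For large $n/p$, the deterministic complexity is exactly of order $p\log(n/p)(\Gamma/\varepsilon)^2$ (Theorem 6.1). In contrast with the convex case, Euclidean smoothness removes neither $\log n$ nor the nearly linear dependence on $p$ (Theorem 6.2).

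The difficulty is that quasiconvexity gives no control on the sizes of the gradient's entries. A few large entries can hide the information carried by the others. We show that such entries can be damped, and that the damped vector still defines a valid cut with a margin. The proof perturbs a nearly optimal point and then restores feasibility.

Several tools come from earlier work. Lewis weights are from [14, 18, 3], and Lee and Sidford [13] used them to build barriers whose parameter depends on a rank. The Bregman step, and the use of an exponent within $1/\log n$ of one, belong to mirror descent [15]. Our damping resembles implicit exploration in bandit problems [17].

Section 2 collects preliminaries, and Section 3 treats iteration (1). Section 4 contains the new algorithm and the main theorem, which Section 5 extends to two-sided bounds. Section 6 gives the lower bounds and Section 7 concludes. Two auxiliary constructions are in the Appendix.

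## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. Inequalities and absolute values of vectors are taken coordinatewise.

**Definition 2.1.** The function $f$ is *quasiconvex* on $C$ if its sublevel sets in $C$ are convex. It is *pseudoconvex* on $C$ if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$ for $x,y\in C$. A point $x\in C$ is *stationary* if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in C$.

Pseudoconvex functions are quasiconvex, and their stationary points are optimal.

**Lemma 2.1.** [1] *Under Assumption 1, if $x,y\in C$ and $\langle\nabla f(x),y-x\rangle>0$, then $f(y)>f(x)$.*

For a convex function $\Psi$, put $D_\Psi(y,x)=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle$. Expanding the definition gives

$$\langle\nabla\Psi(y)-\nabla\Psi(x),z-y\rangle=D_\Psi(z,x)-D_\Psi(z,y)-D_\Psi(y,x).\tag{2}$$

Throughout the paper,

$$\kappa=\log_2(2n),\qquad q=\frac{\kappa}{\kappa+1}\in[\tfrac12,1).$$

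**Lemma 2.2.** *For every $t\ge0$,*

*(i) $t^q\le2t+\frac1{2n}$;*

*(ii) $t-1-\frac{t^q-1}{q}\ge\frac1\kappa(\sqrt t-1)^2$.*

*Proof.* (i): If $t^q>1/(2n)$, then $t=(t^q)^{1+1/\kappa}\ge t^q(2n)^{-1/\kappa}=t^q/2$.

(ii): The weighted arithmetic-geometric mean inequality gives $t^q\le(2q-1)t+(2-2q)\sqrt t$. Substitute this and use $(1-q)/q=1/\kappa$. □

**Definition 2.2.** Let $A$ have rank $p$ and columns $a_1,\dots,a_n\in\mathbb R^p$. For $x\in\mathbb R^n_+$, define

$$\Psi(x)=\sup_{M\succ0}\Big\{\ln\det M-\frac1q\sum_{j=1}^n\big(x_j\|Ma_j\|\big)^q\Big\}.\tag{3}$$

As a supremum of continuous, convex, nonincreasing functions, $\Psi$ is lower semicontinuous, convex and nonincreasing. Moreover, $\Psi(tx)=\Psi(x)-p\ln t$ for $t>0$.

**Lemma 2.3.** *For $x>0$, the supremum in (3) is attained at a unique $M$. Put $\omega_j=\omega_j(x)=\|Ma_j\|$ and $\theta_j=Ma_j/\omega_j$, with $\theta_j=0$ if $a_j=0$. Then:*

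*(i) $\sum_j(x_j\omega_j)^q\theta_j\theta_j^\top=I$;*

*(ii) $\Psi$ is differentiable at $x$, and $\omega_j\le-\partial_j\Psi(x)=\omega_j^qx_j^{q-1}\le1/x_j$;*

*(iii) $D_\Psi(y,x)\ge\frac1\kappa\sum_j\omega_j(\sqrt{y_j}-\sqrt{x_j})^2$ for all $y\ge0$.*

*Proof.* (i): The columns span $\mathbb R^p$. Hence the expression in (3) tends to $-\infty$ as $\|M\|\to\infty$ or $\det M\to0$, locally uniformly in $x>0$. So a maximizer $M$ exists. Written with $|\det M|$, the expression makes sense for all invertible matrices and is invariant under left multiplication by orthogonal ones.

Let $H\ne0$ be symmetric, and consider the curve $t\mapsto e^{tH}M$. Along it, $\ln\det$ is affine. Each nonzero function $\|e^{tH}Ma_j\|^q$ is a positive power of a sum of exponentials. It is therefore convex, and strictly convex unless $HMa_j=0$. Thus the expression in (3) is strictly concave along the curve.

Every other positive definite matrix equals some $e^HM$ up to a left orthogonal factor, which proves uniqueness. Differentiating at $t=0$ gives $\operatorname{tr}H=\sum_j(x_j\omega_j)^q\langle\theta_j,H\theta_j\rangle$ for all symmetric $H$, which is (i).

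(ii): The formula for the derivative follows from uniqueness and Danskin's theorem. By (i), $x_j\omega_j\le1$, and this gives both inequalities.

(iii): Use the same $M$ to bound $\Psi(y)$ from below. With $t_j=y_j/x_j$, we get

$$D_\Psi(y,x)\ge\sum_j(x_j\omega_j)^q\Big(t_j-1-\frac{t_j^q-1}{q}\Big).$$

Now apply Lemma 2.2(ii) and $(x_j\omega_j)^q\ge x_j\omega_j$. □

Part (i) is classical: the numbers $(x_j\omega_j)^q$ are the $\ell_q$ Lewis weights of the vectors $x_ja_j$ [14, 18]. For the computation of Lewis weights, see [3].

## 3 The projected gradient method with arbitrary stepsizes

Let $S_n=\{x\in\mathbb R^n_+:\sum_jx_j=1\}$, with vertices $e_1,\dots,e_n$.

**Theorem 3.1.** *For every $n\ge3$ there is a function $f$, pseudoconvex on $C=S_n$, with $\|\nabla f\|\le1$ and $1$-Lipschitz gradient on $C$, that has the following property. For $x^0=e_1$ and every choice of stepsizes $\lambda_k\ge0$, iteration (1) satisfies*

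$$f(x^k)-f^*\ge\tfrac1{12},\qquad k=0,\dots,n-2.$$

*Proof.* Put $\beta_j(t)=2n^{4(n-j)}(j-t)_+^3$. For $x\in S_n$, let $t(x)$ be the unique solution of $\langle\beta(t),x\rangle=1$. By the implicit function theorem, $t(\cdot)$ is of class $C^2$ near $S_n$, and $\nabla t(x)$ is a positive multiple of $\beta(t(x))$. Define

$$f(x)=-\alpha\,t(x)-\tfrac13\big(x_n-\tfrac12\big)_+^2 .$$

The bounds on $\nabla f$ hold when $\alpha>0$ is small.

If $t(x)\ge n-1$, then $x_n=\frac12(n-t(x))^{-3}$ and $\beta(t(x))$ is a positive multiple of $e_n$. If $t(x)<n-1$, then $x_n<\frac12$. Consequently, on $S_n$, the value $f(x)$ is a decreasing function of $t(x)$, and $-\nabla f(x)$ is a positive multiple of $\beta(t(x))$.

Thus $\langle\nabla f(x),y-x\rangle\ge0$ means $\langle\beta(t(x)),y\rangle\le1$. This gives $t(y)\le t(x)$ and $f(y)\ge f(x)$, so $f$ is pseudoconvex. Also, $f(x)-f(e_n)\ge\frac1{12}$ whenever $x_n=0$.

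Suppose that $x$ is supported in $\{1,\dots,i\}$, where $i\le n-2$. Then $t(x)<i$, so $\beta=\beta(t(x))$ satisfies $\beta_j\le n^{-4}n^3\beta_{i+1}$ for $j\ge i+2$. The next iterate has coordinates $(x_j+\lambda\beta_j-\nu)_+$ for some $\lambda\ge0$ and $\nu\in\mathbb R$. Summing the first $i+1$ of them gives

$$1\ge1+\lambda\beta_{i+1}-(i+1)\nu .$$

Hence $\nu\ge\lambda\beta_{i+1}/n\ge\lambda\beta_j$ for $j\ge i+2$, and the next iterate is supported in $\{1,\dots,i+1\}$. By induction, $x^k_n=0$ for $k\le n-2$. □

**Remark 1.** The theorem covers the rules of [9, 10, 20], normalized steps and exact line search. It concerns a vert start, which these methods allow. The next section changes the starting point, the direction and the projection.

## 4 A damped reduced gradient algorithm for polytopes in standard form

In this section, Assumptions 1 and 2 hold.

---

**Algorithm 1** (Damped reduced gradient method)

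**Step 0 (Initialization).** Select $\eta\in(0,\frac14]$. Let $x^0$ minimize $\Psi$ over $C$, and set $k=0$.

**Step 1.** Find a solution $v^k$ of the linear program $\max_{v\in C}\langle\nabla f(x^k),v\rangle$ and an optimal multiplier $\pi^k$ for $Av=b$. Put $\mu_k=\langle\nabla f(x^k),v^k-x^k\rangle$. **If** $\mu_k=0$ **then** STOP.

**Step 2.** With $\omega=\omega(x^k)$, compute

$$s^k=\frac{A^\top\pi^k-\nabla f(x^k)}{\mu_k},\qquad h^k_j=\frac{\omega_js^k_j}{\omega_j+\eta|s^k_j|}.$$

**Step 3.** Compute

$$x^{k+1}=\operatorname*{argmin}_{y\in C}\Big\{D_\Psi(y,x^k)-\frac\eta\kappa\langle h^k,y\rangle\Big\},$$

set $k:=k+1$ and go to **Step 1**.

---

The sign of $\pi^k$ is chosen so that linear programming duality gives $s^k\ge0$ and $\langle s^k,v^k\rangle=0$. Therefore

$$\langle s^k,y\rangle=1-\frac{\langle\nabla f(x^k),y-x^k\rangle}{\mu_k},\qquad y\in C.\tag{4}$$

In particular, $\langle s^k,x^k\rangle=1$.

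The first lemma explains the role of the weights. A perturbation of small weighted mass can be compensated, in the equations, by a small relative change of $x$.

**Lemma 4.1.** *Let $x>0$, $\omega=\omega(x)$ and $w\ge0$. There is $\Delta\in\mathbb R^n$ such that*

$$A\Delta=Aw,\qquad|\Delta|\le4\langle\omega,w\rangle\,x,\qquad\sum_j\frac{\omega_j}{x_j}\Delta_j^2\le4\langle\omega,w\rangle^2 .$$

*This holds for any matrix $A$ of rank $p$.*

*Proof.* Put $B=\sum_jx_j\omega_j\theta_j\theta_j^\top$. Lemmas 2.2(i) and 2.3(i) give $I\preceq2B+\frac12I$, so $B\succeq\frac14I$. The vector $\zeta=MAw$ satisfies $\|\zeta\|\le\langle\omega,w\rangle$. Define

$$\Delta_j=x_j\langle\theta_j,B^{-1}\zeta\rangle .$$

Then $MA\Delta=BB^{-1}\zeta=MAw$ and $|\Delta_j|\le4\|\zeta\|x_j$. The last sum in the statement equals $\langle\zeta,B^{-1}\zeta\rangle\le4\|\zeta\|^2$. □

**Lemma 4.2.** *The iterates of Algorithm 1 are well defined and positive. If the algorithm stops at $x^k$, then $x^k$ is stationary. Otherwise, for every positive $z\in C$,*

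$$\frac\eta\kappa\big(\langle h^k,z\rangle-1\big)\le D_\Psi(z,x^k)-D_\Psi(z,x^{k+1}).\tag{5}$$

*Proof.* No column $a_j$ vanishes, because $C$ is bounded. Lemma 4.1 with $w=e_j$ gives $\|a_j\|\le4\omega_j(x)\sum_ix_i\|a_i\|$. So the weights are bounded away from zero on the positive part of $C$.

The sum of $\Psi$ and a linear function attains its minimum over $C$ at some $y$. Suppose that $y$ has a zero coordinate, and take a positive $x\in C$. By Lemma 2.3(ii), the derivative of $t\mapsto\Psi(y+t(x-y))$ tends to $-\infty$ as $t\downarrow0$. Indeed, the terms with $y_j>0$ are bounded, and the others equal $-\omega_j^qx_j^qt^{q-1}$. By convexity, this contradicts minimality. Thus $y>0$, and $y$ is unique by Lemma 2.3(iii).

If $\mu_k=0$, the linear function $\langle\nabla f(x^k),\cdot\rangle$ attains its maximum over $C$ at the relative interior point $x^k$. It is then constant on $C$, so $x^k$ is stationary.

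Otherwise, write $x,s,h$ for $x^k,s^k,h^k$, and $y$ for $x^{k+1}$. For $0\le\phi<1$, the inequality $2\sqrt{x_jy_j}\le(1-\phi)y_j+x_j/(1-\phi)$ gives

$$(\sqrt{y_j}-\sqrt{x_j})^2\ge\phi\,y_j-\frac{\phi}{1-\phi}\,x_j .$$

Take $\phi=\eta h_j/\omega_j$, for which $\phi/(1-\phi)=\eta s_j/\omega_j$. Lemma 2.3(iii) yields

$$D_\Psi(y,x)\ge\frac\eta\kappa\big(\langle h,y\rangle-\langle s,x\rangle\big)=\frac\eta\kappa\big(\langle h,y\rangle-1\big).$$

The optimality condition in Step 3 and identity (2) give

$$\frac\eta\kappa\langle h,z-y\rangle=D_\Psi(z,x)-D_\Psi(z,y)-D_\Psi(y,x).$$

Combining the last two relations proves (5). □

The next lemma is the only place where quasiconvexity is used. It shows that the cut $\langle h^k,z\rangle>1+\eta$ is valid unless $x^k$ is already better than some point close to $z$.

**Lemma 4.3.** *If $z\in C$ and $\langle h^k,z\rangle\le1+\eta$, then there is $y\in C$ such that $y-z\in17\eta(C-C)$ and $f(x^k)<f(y)$.*

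*Proof.* Drop the index $k$, and put $w_j=\eta h_jz_j/\omega_j$. By the definition of $h$,

$$0\le w\le z,\qquad\langle s,z-w\rangle=\langle h,z\rangle\le1+\eta,\qquad\langle\omega,w\rangle=\eta\langle h,z\rangle\le\tfrac54\eta.\tag{6}$$

Lemma 4.1 gives $\Delta$ with $A\Delta=Aw$ and $|\Delta|\le5\eta x$. Define

$$y=\frac{(z-w)+(5\eta x+\Delta)+7\eta v}{1+12\eta}.\tag{7}$$

Then $y\ge0$ and $Ay=b$, so $y\in C$. Moreover,

$$\langle s,y\rangle\le\frac{1+\eta+10\eta}{1+12\eta}<1.\tag{8}$$

By (4), $\langle\nabla f(x),y-x\rangle>0$. Lemma 2.1 gives $f(x)<f(y)$.

The point $c=x+(w-\Delta)/(5\eta)$ also belongs to $C$, and

$$(1+12\eta)(y-z)=5\eta(x-c)+5\eta(x-z)+7\eta(v-z).$$

Since $C-C$ is convex and contains $0$, we obtain $y-z\in17\eta(C-C)$. □

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, and let*

$$N\ge\frac{p\log_2(2n)\ln(1/\eta)}{\eta^2}.$$

*(i) Either Algorithm 1 stops at a stationary point within $N$ iterations, or*

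$$\min_{k<N}f(x^k)\le\max\{f(y):y\in C,\ y-x^*\in18\eta(C-C)\}\le f^*+18\eta\Gamma.\tag{9}$$

*(ii) If $f$ is pseudoconvex on $C$, the best iterate has error at most $18\eta\Gamma$ in both cases.*

*(iii) For $C=S_n$ with $n\ge2$, it suffices in (i) and (ii) that $N\ge\eta^{-2}\ln n$.*

*Proof.* (i): Suppose that the algorithm does not stop, and put $z=(1-\eta)x^*+\eta x^0$. Since $x^0$ minimizes $\Psi$ and $z\ge\eta x^0$,

$$D_\Psi(z,x^0)=\Psi(z)-\Psi(x^0)\le\Psi(\eta x^0)-\Psi(x^0)=p\ln(1/\eta).$$

Summing (5) gives

$$\min_{k<N}\langle h^k,z\rangle\le1+\frac{\kappa D_\Psi(z,x^0)}{\eta N}\le1+\eta.\tag{10}$$

Lemma 4.3 and $z-x^*\in\eta(C-C)$ prove the first inequality in (9). The second follows from the mean value theorem.

(ii): Stationary points are optimal in this case.

(iii): Here $A=(1,\dots,1)$ and $\Psi(x)=-\frac1q\ln\sum_jx_j^q-\frac1q$. On $S_n$ we have $1\le\sum_jx_j^q\le n^{1-q}$. Hence $D_\Psi(z,x^0)\le(\ln n)/\kappa$, and (10) applies. □

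**Corollary 4.5.** *Under Assumptions 1 and 2, let $f$ be pseudoconvex on $C$ and $0<\varepsilon\le\Gamma$. Then $O(p\ln(en/p)(\Gamma/\varepsilon)^2)$ evaluations of $f$ and $\nabla f$ suffice to find an $\varepsilon$-optimal point.*

*Proof.* The polytope has $V\le\binom np\le(en/p)^p$ vertices, so it is a linear image of $S_V$. Composition with this linear map preserves pseudoconvexity and $\Gamma$. Apply Theorem 4.4(iii) with $\eta=\varepsilon/(18\Gamma)$. □

**Remark 2.** Corollary 4.5 counts only evaluations, and it works with $V$ variables. Algorithm 1 works with the original $n$ variables. Its only parameter is the relative accuracy $\eta$, and function values are needed only to select the best iterate.

**Remark 3.** The first inequality in (9) does not need differentiability. Suppose that $f$ is continuous and quasiconvex on $C$. Replace $\nabla f(x^k)$ by any vector $g$, not orthogonal to $C-C$, such that $\langle g,y-x^k\rangle\le0$ whenever $y\in C$ and $f(y)<f(x^k)$. Then the algorithm never stops, and the same proof applies.

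## 5 Two-sided bounds on the variables

Writing upper bounds as equations would increase $p$ by $n$. We now avoid this loss. Let

$$C=\{x\in\mathbb R^n:Ax=b,\ 0\le x\le u\},\qquad\operatorname{rank}A=p,\qquad\operatorname{diam}C\le R.$$

After tightening the bounds, translating and deleting constant variables, we may assume that $\min_Cx_j=0$ and $\max_Cx_j=u_j>0$. Then $u_j\le R$, and $C$ contains a point with $0<x<u$. Define

$$r_j(x)=\frac{x_j(u_j-x_j)}{u_j},\qquad\widehat\Psi(r)=\Psi(r)-\frac1{q\eta R^2}\sum_ju_j^2\Big(\frac{r_j}{u_j}\Big)^q,$$

$$\Phi(x)=\widehat\Psi(r(x)),\qquad\widehat\omega_j(x)=\omega_j(r(x))+\frac{u_j}{\eta R^2}.$$

If $p=0$, we set $\Psi=0$ and $\omega=0$. Each $r_j$ is concave and at most $\min\{x_j,u_j-x_j\}$. In particular, $\Phi$ is convex.

---

**Algorithm 2.** Run Algorithm 1 with $\Phi$ in place of $\Psi$ and $\widehat\omega$ in place of $\omega$.

---

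**Theorem 5.1.** *Let $C$ be as above, let Assumption 1 hold, and let $\|\nabla f\|\le G$ on $C$. Suppose that $N\ge6(p+1)\log_2(2n)\,\eta^{-3}$. Then either Algorithm 2 stops at a stationary point within $N$ iterations, or*

$$\min_{k<N}f(x^k)-f^*\le33\,\eta\,GR.$$

*If $f$ is pseudoconvex on $C$, the best iterate satisfies this bound in both cases.*

*Proof.* We proceed in four steps.

*(a) The analogue of Lemma 4.2.* The quantity $-\partial_j\widehat\Psi(r)$ is bounded when $r_j$ is bounded away from zero, and it tends to $+\infty$ as $r_j\to0$. The argument of Lemma 4.2 therefore shows that $0<x^k<u$, and that stopping implies stationarity.

The reflection $x_j\mapsto u_j-x_j$ changes the signs of $a_j$, $s_j^k$ and $h_j^k$. It preserves $r$, $\Phi$, $\widehat\omega$ and the iteration. When studying iteration $k$, we may thus use coordinates in which $s^k\ge0$. Complementary slackness then gives $\langle s^k,v^k\rangle=0$, and (4) holds.

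By Lemmas 2.2(ii) and 2.3, we have $-\partial_j\widehat\Psi(r(x))\ge\widehat\omega_j$ and

$$\begin{aligned}D_\Phi(y,x)&=D_{\widehat\Psi}(r(y),r(x))-\sum_j\partial_j\widehat\Psi(r(x))\frac{(y_j-x_j)^2}{u_j}\\&\ge\frac1\kappa\sum_j\widehat\omega_j\Big[\Big(\sqrt{r_j(y)}-\sqrt{r_j(x)}\Big)^2+\frac{(y_j-x_j)^2}{u_j}\Big]\\&\ge\frac1\kappa\sum_j\widehat\omega_j\big(\sqrt{y_j}-\sqrt{x_j}\big)^2 .\end{aligned}$$

The last step is the triangle inequality, because $\sqrt{x_j}$ is the norm of $(\sqrt{r_j(x)},\,x_j/\sqrt{u_j})$. Hence (5) holds for $\Phi$, with $\langle h^k,z\rangle$ computed in the coordinates of iteration $k$.

*(b) The initial distance.* A vertex of $C$ has at most $p$ coordinates strictly between their bounds. Fix a vertex $\bar v$, and let $J$ index its coordinates that are at a bound. For $x\in C$,

$$\sum_ju_jr_j(x)\le\frac{pR^2}4+\sum_{j\in J}u_j|x_j-\bar v_j| .$$

The last sum is convex in $x$, so it is maximized at a vertex $v$. There, all but at most $p$ terms equal $(v_j-\bar v_j)^2$, and each remaining term is at most $R^2$. Therefore $\sum_ju_jr_j(x)\le(1+\frac54p)R^2$.

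Let $z=(1-\eta)x^*+\eta x^0$. By concavity, $r(z)\ge\eta\,r(x^0)$. Using Lemma 2.2(i) and $q\ge\frac12$, we obtain

$$D_\Phi(z,x^0)=\Phi(z)-\Phi(x^0)\le p\ln\frac1\eta+\frac2{\eta R^2}\Big(2\sum_ju_jr_j(x^0)+\frac{R^2}2\Big)\le\frac{6(p+1)}\eta .$$

As in (10), some $k<N$ satisfies $\langle h^k,z\rangle\le1+\eta$. Fix this $k$, and write $x=x^k$, $r=r(x)$ and $\omega=\omega(r)$.

*(c) Coordinates of small weight.* Let $I=\{j:\omega_j<r_j/(40R^2)\}$. We claim that

$$\sum_{j\in I}r_j^2\le4R^2.\tag{11}$$

Otherwise, since $r_j\le R$, there is $I'\subset I$ with $4R^2<\sum_{j\in I'}r_j^2\le5R^2$. Let $d_j=r_j/2$ on $I'$ and $d_j=0$ elsewhere. Then $\langle\omega,d\rangle\le\frac1{16}$.

Lemma 4.1, applied at $r$, gives $\Delta'$ with $A\Delta'=Ad$ and $|\Delta'|\le r/4$. Both points $x\pm(d-\Delta')$ lie in $C$. But $|d_j-\Delta'_j|\ge r_j/4$ on $I'$, so their distance exceeds $R$. This contradiction proves (11).

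*(d) The comparison point.* Put $w_j=\eta h_j^kz_j/\widehat\omega_j$. Then (6) holds with $\widehat\omega$ in place of $\omega$. In particular,

$$\langle\omega,w\rangle\le\tfrac54\eta,\qquad\|w\|^2\le\sum_ju_jw_j\le\tfrac54\eta^2R^2 .$$

Lemma 4.1, applied at $r$, gives $\Delta$ with $A\Delta=Aw$, $|\Delta|\le5\eta r$ and $\sum_j\omega_j\Delta_j^2/r_j\le\frac{25}4\eta^2$. Splitting the coordinates according to $I$ and using (11), we get

$$\|\Delta\|^2\le25\eta^2\cdot4R^2+40R^2\cdot\tfrac{25}4\eta^2=350\eta^2R^2 .$$

Define $y$ by (7). It is a convex combination of $z-w$, $x+\Delta/(5\eta)$ and $v^k$, which all lie in the box, and $Ay=b$. Thus $y\in C$. Estimate (8) is unchanged, so $f(x)<f(y)$. Finally,

$$\|y-x^*\|\le\|w\|+\|\Delta\|+12\eta R+\eta R\le33\eta R,$$

and the result follows. □

## 6 Lower bounds

In this section, a *method* is a deterministic procedure that knows $C$, evaluates $f$ and $\nabla f$ at points of $C$, and returns a point of $C$. We treat the returned point as one more query.

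We use the resisting oracle of Nemirovski and Yudin [15], with local smoothing in the spirit of [7]. Its use with shattered families of linear functions goes back to [19]; see also [2].

Let $g_1,\dots,g_K$ be affine functions with $|g_i|\le1$ on $C$, and let $\gamma>0$. Take independent random variables $\xi_t$ with smooth densities compactly supported in $((t-1)\gamma/K,\,t\gamma/K)$. At the $t$-th query $x^t$, choose an unused index $i_t$ that maximizes $|g_i(x^t)|$. Choose a sign $\sigma_{i_t}$ with $\sigma_{i_t}g_{i_t}(x^t)\ge0$, and answer according to

$$F_t(x)=\mathbb E\max_{\tau\le t}\big\{\sigma_{i_\tau}g_{i_\tau}(x)-\xi_\tau\big\}.$$

The function $F=F_K$ is convex and of class $C^\infty$. Near $x^t$, every later term in the maximum is smaller than the $t$-th. Hence

$$F=F_t\ \text{near }x^t,\qquad F(x^t)\ge-\gamma,\qquad F\le\max_i\sigma_ig_i.\tag{12}$$

**Theorem 6.1.** *Let $0<\varepsilon\le\Gamma_0/20$ and $n/p\ge(\Gamma_0/\varepsilon)^{20}$. Consider the problems that satisfy Assumptions 1 and 2, with $f$ pseudoconvex on $C$ and $\Gamma\le\Gamma_0$. The optimal worst-case number of evaluations for finding an $\varepsilon$-optimal point is*

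$$\Theta\big(p\ln(n/p)\,(\Gamma_0/\varepsilon)^2\big).$$

*The lower bound already holds for convex objectives.*

*Proof.* The upper bound is Corollary 4.5. For the lower bound, put

$$\delta=5\varepsilon/\Gamma_0,\qquad m=\lfloor n/p\rfloor,\qquad k=\lfloor\ln m/(64\delta^2)\rfloor .$$

Let $C$ be a product of $p$ simplices, each with at least $m$ vertices. Apply Lemma A.1 to each factor. We obtain $K=pk$ linear functions with $|g_i|\le1$ on $C$, such that for every sign vector $\sigma$ some point of $C$ satisfies $\sigma_ig_i\le-\delta$ for all $i$.

Take $\gamma=\delta/2$ and $f=\Gamma_0F/2$. Each gradient of $F$ is a convex combination of the vectors $\pm\nabla g_i$, so $\Gamma\le\Gamma_0$. By (12), each of the first $K$ queries has error at least $\Gamma_0\delta/4>\varepsilon$. □

For convex objectives with bounded Euclidean constants, the complexity depends on neither $n$ nor $p$. This fails for pseudoconvex objectives.

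**Theorem 6.2.** *Consider the problems that satisfy Assumptions 1 and 2, with $\operatorname{diam}C\le2$ and $f$ pseudoconvex on $C$. Suppose also that $\|\nabla f\|\le1$ and that $\nabla f$ is $1$-Lipschitz on $C$. For the accuracy $\varepsilon=1/200$:*

*(i) on $S_n$, every method needs at least $\lfloor\log_2n\rfloor$ evaluations;*

*(ii) for any $0\le a<1$ and $c\ge0$, no bound $O(p^a\ln^cn)$ on the number of evaluations is possible.*

*Proof.* Suppose that for every $\sigma\in\{\pm1\}^K$ there is an affine function $\ell_\sigma$ such that

$$\min_C\ell_\sigma=0,\qquad\max_C\ell_\sigma\le1,\qquad\|\nabla\ell_\sigma\|\le1,\qquad\sigma_ig_i\le4\ell_\sigma-1\ \text{ on }C\text{ for all }i.\tag{13}$$

We first show that $K$ evaluations are then necessary. Run the construction above with $\gamma=\frac18$, answering according to $\alpha F_t$ for a small $\alpha>0$. For the resulting signs, put $\ell=\ell_\sigma$ and

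$$\widetilde F=\mathbb E\max\Big\{\max_{t\le K}(\sigma_{i_t}g_{i_t}-\xi_t),\ \frac\ell4-\frac12\Big\},\qquad f=\alpha\widetilde F-\frac13\Big(\frac18-\ell\Big)_+^2 .$$

The function $\widetilde F$ is convex and of class $C^\infty$. Only finitely many such functions can occur, so $\alpha$ can be fixed in advance to give the required bounds on $\nabla f$.

By (13), $\ell=4\widetilde F+2$ at the points of $C$ where $\ell\le\frac18$. At the other points, $4\widetilde F+2\ge\ell>\frac18$. Hence $f=\Theta(\widetilde F)$ on $C$, where

$$\Theta(t)=\alpha t-\tfrac13\big(-\tfrac{15}8-4t\big)_+^2 .$$

Since $\Theta'>0$, the function $f$ is pseudoconvex on $C$.

At a query $x^t$, the inequality $\sigma_{i_t}g_{i_t}(x^t)\ge0$ gives $\ell(x^t)\ge\frac14$. Also, $\ell/4-\frac12\le-\frac14<-\gamma$ on $C$. Thus $f=\alpha F_t$ near $x^t$, and the answers are consistent with $f$. Comparing with a zero of $\ell$ gives $f(x^t)-f^*\ge\frac1{192}$ for all $t\le K$.

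(i): Let $K=\lfloor\log_2n\rfloor$, and label $2^K$ of the coordinates by sign vectors. The functions $g_i(x)=-\sum_\sigma\sigma_ix_\sigma$ and $\ell_\sigma(x)=1-x_\sigma$ satisfy (13).

(ii): Fix an integer $m>a(m+1)+2c$. Lemma A.2 gives instances of (13) with $K=d^m$ and $p^a\ln^cn=O(d^{a(m+1)+2c})$. Let $d\to\infty$. □

## 7 Conclusion

Pseudoconvex programs with $p$ linear equations and bounds on the variables can be solved to a fixed relative accuracy with $O((p+1)\log n)$ gradients, using pseudoconvexity on the feasible set alone. No stepsize rule gives the Euclidean projected gradient method such a guarantee from every starting point. In standard form and in the large-scale regime, the deterministic complexity is determined up to a constant factor.

Our analysis assumes exact solutions of the auxiliary problems, which cost more than a Euclidean projection. We have not shown that the exponent $3$ in Theorem 5.1 is optimal. These two points, and the extension to semidefinite constraints, remain for future work.

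## Appendix A

The first lemma is a form of a known fact about random sign polytopes [6]. We include a direct proof.

**Lemma A.1.** *Let $0<\delta\le\frac14$, let $m\ge\delta^{-20}$ be an integer, and put $k=\lfloor\ln m/(64\delta^2)\rfloor$. There is a matrix $W\in\{\pm1\}^{k\times m}$ such that, for every $\sigma\in\{\pm1\}^k$, some $x\in S_m$ satisfies $\sigma_i(Wx)_i\ge\delta$ for all $i$.*

*Proof.* The hypotheses give $k\delta\ge1$. Choose the columns of $W$ independently and uniformly. For a column $v$, let $E_\sigma$ be the event that $v$ agrees with $\sigma$ in exactly $j=\lceil k/2+\delta k\rceil$ places. Then $\delta\le j/k-\frac12\le2\delta$. The entropy bound for binomial coefficients [4, Theorem 11.1.3] gives

$$\Pr(E_\sigma)\ge\frac{e^{-4k(j/k-1/2)^2}}{k+1}\ge\rho:=\frac{e^{-16\delta^2k}}{k+1}.$$

By symmetry, the conditional mean of $\sigma_iv_i$ given $E_\sigma$ is at least $2\delta$. So the variable $\mathbf 1_{E_\sigma}(\sigma_iv_i-\delta)$ has mean at least $\rho\delta$, and its range has length at most $2$. By Hoeffding's inequality, its sum over the $m$ columns is nonpositive with probability at most $e^{-m\rho^2\delta^2/2}$. Now

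$$\frac{4k}{\rho^2\delta^2}\le16k^3\delta^{-2}\sqrt m\le2^{-14}(\ln m)^3m^{9/10}\le m,$$

so this probability is at most $e^{-2k}$. There are $k2^k<e^{2k}$ pairs $(i,\sigma)$. Hence some $W$ makes all these sums positive. For each $\sigma$, take $x$ uniform on the columns that satisfy $E_\sigma$. □

The second lemma uses the local linear relaxation of a code, as in [5], for a product of Reed–Solomon codes.

**Lemma A.2.** *Fix an integer $m\ge1$. For every integer $d\ge2$ there is a polytope $C$ satisfying Assumption 2, with $\operatorname{diam}C\le2$, $p=O(d^{m+1})$ and $\ln n=O(d\ln d)$. On it, (13) holds for $K=d^m$ affine functions with $|g_i|\le1$.*

*Proof.* Let $\mathbb F$ be a field of prime order $Q\in[2md,4md]$. We use two kinds of nonnegative variables:

- $y_{P,a}$, for $P\in\mathbb F^m$ and $a\in\mathbb F$;
- $\mu_{L,\varphi}$, for each axis-parallel line $L$ and each polynomial $\varphi$ of degree less than $d$ on $L$.

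Impose the equations

$$\sum_ay_{P,a}=1,\qquad\sum_{\varphi:\ \varphi(P)=a}\mu_{L,\varphi}=y_{P,a}\quad(P\in L,\ a\in\mathbb F).$$

Let $C$ consist of the vectors $Q^{-m/2}(y,\mu)$. There are $Q^m+mQ^{m+1}$ equations, from which we delete the redundant ones, and $Q^{m+1}+mQ^{m-1+d}$ variables. The uniform distributions give a positive feasible point. The pair $(y,\mu)$ consists of at most $2Q^m$ probability vectors, so $\operatorname{diam}C\le2$.

Fix $T\subset\mathbb F$ with $|T|=d$, and put $g_P=2y_{P,0}-1$ for $P\in T^m$. Given signs $(\sigma_P)$, let $c$ be the polynomial of degree less than $d$ in each variable such that $c(P)=1$ if $\sigma_P=1$, and $c(P)=0$ if $\sigma_P=-1$. Define

$$\epsilon_P=1-y_{P,c(P)}\quad(P\in\mathbb F^m),\qquad\ell_\sigma=Q^{-m}\sum_P\epsilon_P .$$

Then $0\le\ell_\sigma\le1$ on $C$, and $\ell_\sigma$ vanishes at the feasible point that encodes $c$. In the scaled variables, $\|\nabla\ell_\sigma\|=1$.

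Distinct polynomials of degree less than $d$ agree at fewer than $d$ points of a line. So, for $P\in L$,

$$\frac1Q\sum_{P'\in L}\epsilon_{P'}\ge\Big(1-\frac dQ\Big)\big(1-\mu_{L,c|_L}\big)\ge\Big(1-\frac dQ\Big)\epsilon_P .$$

Applying this successively in the $m$ coordinate directions gives $\ell_\sigma\ge(1-d/Q)^m\epsilon_P\ge\epsilon_P/2$. Therefore $\sigma_Pg_P\le2\epsilon_P-1\le4\ell_\sigma-1$ for every $P\in T^m$, which completes (13). □
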